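# The price of coordination in centralized multi-agent networks with cutter constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how often a mediator must consult each agent in a convex problem whose constraints are fixed point sets of cutters. The problem is finite dimensional, feasible and normalized, and it is posed on a known compact convex set. Every agent must end within $\varepsilon$ of the convex hull of its $\varepsilon$-fixed points. We show that $O(d^3\ln^2(1/\varepsilon))$ queries to an agent of dimension $d$ suffice, whatever the number $m$ of agents and whatever their coupling. We also show that the bound $O(d\ln(1/\varepsilon))$ for an isolated agent does not extend to networks. For $\varepsilon\le d^{-14}$, even a randomized mediator needs, in the worst case, $\Omega(d\min\{d,\ln m/\ln\ln m\})$ queries to some agent. For $\varepsilon=d^{-14}$ and large $m$ with $d\le m\le d^d$, this is sharp up to a factor $\ln\ln m$.

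## 1 Introduction

In many networked systems a single coordinator serves a very large number of small participants. Nimana and Petrot [15] model such a system by a mediator in a Euclidean space $\mathcal H$ and agents $i=1,\dots,m$ in Euclidean spaces $\mathcal H_i$ of dimensions $d_i$. Agent $i$ sees a decision $x$ through a linear operator $A_i:\mathcal H\to\mathcal H_i$, and it owns a cutter $S_i$ and a convex cost $g_i$. The mediator owns a cutter $T$ and looks for a point of $\operatorname{Fix}(T)$ which solves

$$
\text{minimize }\sum_{i=1}^m g_i(A_ix)\quad\text{subject to } A_ix\in\operatorname{Fix}(S_i),\quad i=1,\dots,m. \tag{1.1}
$$

They prove that bounded sequences of the subgradient-splitting method converge, under a summability condition on the subgradients and the hypothesis that a solution is optimal for each agent separately.

The purpose of such a model is that each agent deals only with its own small problem. We therefore ask whether the effort of an agent can be bounded in terms of that problem alone, when the constraint of *every* agent must be met to high accuracy. An isolated agent of dimension $d$ needs $O(d\ln(1/\varepsilon))$ queries [14]. In the normalized setting of Section 2, we prove the following.

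1. In every network, $O(d_i^3\ln^2(1/\varepsilon))$ queries to agent $i$ suffice. For an agent without cost whose cutter is a projection onto a subset of the unit ball, $O(d_i^2\ln(1/\varepsilon))$ suffice (Theorem 4.1).
2. At accuracy $d^{-14}$, where an isolated agent needs $O(d\ln d)$ queries, there are networks of $e^{O(d\ln d)}$ agents in which some agent must be queried $\Omega(d^2)$ times, even by a randomized mediator (Theorem 5.1).
3. At the same accuracy, the worst-case number of queries per agent for feasibility problems is of order $d\ln m$, up to a factor $\ln\ln m$, when $m$ is large and $d\le m\le d^d$ (Corollary 5.5).

The closest earlier result is due to Dong, Jiang, Lee, Padmanabhan and Ye [7]. Using inner and outer approximations of each block, they minimize a decomposable convex sum with $O(M\ln(M/\varepsilon))$ queries in total, where $M=\sum_i d_i$. Ghadiri et al. [9] bound a weighted total with prescribed weights. These results do not give an individual agent a bound independent of the network. Separate oracle complexities for problems with two components are studied in [8, 11]. For projections, Blackwell's strategy [3], applied to all agents at once, gives a bound independent of $m$, but of order $\varepsilon^{-2}$. We know of no earlier bound that is both independent of $m$ and polynomial in $d_i$ and $\ln(1/\varepsilon)$, and of no earlier separation such as item 2.

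We recall some notions. An operator $S$ with a fixed point is a *cutter* if $\langle y-Sy,z-Sy\rangle\le0$ for all $y$ and all $z\in\operatorname{Fix}(S)$. Its fixed point set is then closed and convex. It satisfies the *demiclosed principle* if $y_k\to y$ and $Sy_k-y_k\to0$ imply $Sy=y$. The *subgradient projector* of a convex function $f$ with $\{f\le0\}\ne\emptyset$ fixes $y$ if $f(y)\le0$. Otherwise it sends $y$ to $y-f(y)v/\|v\|^2$, where $v\in\partial f(y)$ is a selected subgradient. It is a cutter satisfying the demiclosed principle.

We write $\hat\xi=(\xi,1)$, and $Q^*=\{\ell:\langle\ell,z\rangle\ge0\ \forall z\in Q\}$ for the dual of a cone $Q$. All implied constants are absolute, and all tolerances lie in $(0,1/2]$.

## 2 Problem Formulation

We work under the following assumption.

**Assumption 2.1** *For all $i=1,\dots,m$:*

*(I) $X\subset\mathcal H$ is compact and convex, and $\|A_ix\|\le1$ for $x\in X$;*

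*(II) $S_i$ is a cutter, and $X_0:=\{x\in X:A_jx\in\operatorname{Fix}(S_j)\ \forall j\}$ is nonempty;*

*(III) $g_i:\mathcal H_i\to\mathbb R$ is convex, $g_i(0)=0$, and its subgradients on the ball of radius $2$ have norm at most $1$;*

*(IV) $\Theta:\mathbb R^m\to\mathbb R$ is convex and nondecreasing in each variable.*

We consider the problem

$$
\Theta^*:=\min_{x\in X_0}\Theta\big(g_1(A_1x),\dots,g_m(A_mx)\big). \tag{2.1}
$$

For example, $\Theta$ may be a weighted sum or the maximum. The normalizations are obtained by rescaling, once a radius and Lipschitz bounds are known. The operator $T$ can be included as one more agent with zero cost. If all $g_i$ vanish, we speak of a *feasibility problem*.

The mediator knows $X$, $\Theta$ and the operators $A_i$. In a *query* it sends any $y\in\mathcal H_i$ to one agent and receives $S_iy$, $g_i(y)$ and a subgradient of $g_i$ at $y$. Only queries are counted.

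A small residual of a general cutter gives no uniform bound on the distance to its fixed points. We therefore put

$$
\operatorname{Fix}_\varepsilon(S):=\{y:\|y\|\le2,\ \|Sy-y\|\le\varepsilon\}
$$

and call $x\in X$ *$\varepsilon$-feasible for agent $i$* if

$$
\operatorname{dist}\big(A_ix,\operatorname{conv}\operatorname{Fix}_\varepsilon(S_i)\big)\le\varepsilon .
$$

For a metric projection this implies $\operatorname{dist}(A_ix,\operatorname{Fix}(S_i))\le2\varepsilon$. For the subgradient projector of a $\Lambda$-Lipschitz function $f_i$, it implies

$$
f_i(A_ix)\le2\Lambda\varepsilon . \tag{2.2}
$$

Finally, let $\mathcal N(d,m,\varepsilon)$ be the least $N$ for which some randomized mediator does the following on every feasibility problem with $m$ agents of dimension $d$. It queries each agent at most $N$ times and, with probability at least $1/2$, returns a point which is $\varepsilon$-feasible for all agents.

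## 3 Convergence Results

This section concerns a single agent, so we drop the index $i$. The agent will post a few valid inequalities and receive *arbitrary* proposals satisfying them. We show that it can force the weighted average of the proposals to be nearly feasible. The rest of the network then plays no role in its effort.

We need the following known facts.

**Proposition 3.1** [13, Section 5] *Linear images of log-concave distributions are log-concave. If a real random variable $Z$ has a log-concave density, mean $0$ and variance $1$, then $\mathbb P(Z\le0)\ge1/e$, the density is at most $1$, and $\mathbb P(|Z|>t)\le e^{1-t}$ for $t\ge0$.*

In particular, a halfspace which does not contain the mean of a log-concave density in its interior has mass at most $1-1/e$ (Grünbaum's inequality). Moreover,

$$
\mathbb P(Z\ge-\tfrac14)\le1-\tfrac1e+\tfrac14<0.89,\qquad \mathbb Ee^{aZ}\le e^{a^2}\quad(|a|\le\tfrac18). \tag{3.1}
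$$

The second estimate holds because $\mathbb E|Z|^k\le e\,k!$, so that $\mathbb Ee^{aZ}\le1+a^2/2+e\sum_{k\ge3}|a|^k\le1+a^2$.

Put $\rho=\varepsilon/12$, $\nu=d+2$ and

$$
K=\{(y,r):y\in\operatorname{Fix}(S),\ \|y\|\le1,\ g(y)\le r\le1\}.
$$

This is a nonempty compact convex set. We call $\xi=(y,r)$ *acceptable* if $\|\xi\|\le2$, $\|Sy-y\|\le\rho$ and $g(y)\le r+2\rho$.

**Lemma 3.2** *Given an affine function $\varphi$, one can find an acceptable $\xi$ with $\varphi(\xi)\le\min_K\varphi$ using $O(d\ln(1/\varepsilon))$ queries. If $g=0$ and $S$ is the metric projection onto a subset of the unit ball, one query suffices.*

*Proof.* We may assume that $\varphi$ is not constant. Let $(y,r)$ have norm at most $2$, and let $(y',r')$ be within $\rho$ of $K$. If $\|y-Sy\|>\rho$, the cutter inequality gives

$$
\langle y-Sy,y'-y\rangle\le-\|y-Sy\|^2+\rho\|y-Sy\|<0 .
$$

If $g(y)>r+2\rho$ and $v\in\partial g(y)$, then $r'\ge g(y')-2\rho>r+\langle v,y'-y\rangle$. Thus one query either shows that $(y,r)$ is acceptable or gives a halfspace through it containing the $\rho$-neighbourhood of $K$.

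Run the center of gravity method from the ball of radius $2$. At an acceptable centroid $\xi$, keep $\{\varphi\le\varphi(\xi)\}$. At any other centroid, keep the halfspace just described. Until an acceptable point with $\varphi(\xi)\le\min_K\varphi$ is met, a half-ball of radius $\rho$ centered at a minimizer of $\varphi$ on $K$ survives. By Grünbaum's inequality this lasts $O(d\ln(1/\rho))$ steps. After that many steps, return the best acceptable centroid.

In the projection case, $K=\operatorname{Fix}(S)\times[0,1]$. Let $u$ be a unit vector of which the $y$-gradient of $\varphi$ is a nonnegative multiple, and let $y'=S(-u/\rho)$. For $z\in\operatorname{Fix}(S)$ we have $\langle u,y'-z\rangle\le\rho\langle y',z-y'\rangle\le\rho$. Take $y=y'-\rho u$ and the better of $r=0$ and $r=1$. ■

We call an application of Lemma 3.2 a *support step*. For a closed, convex, pointed cone $Q\subset\mathbb R^\nu$ with nonempty interior, define

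$$
F_Q(s)=\ln\int_{Q^*}e^{-\langle\ell,s\rangle}\,d\ell .
$$

This is the universal barrier of $Q$ [10], and it is finite exactly on the interior of $Q$. As in [7], we apply it to a growing inner approximation. As in online learning [2], its gradient responds to the accumulated proposals. Blackwell's argument [3], carried out in the local norm, controls the second-order error.

**Algorithm 3.1** *Find an acceptable $\xi_0$. Let $Q$ be the convex cone generated by $\{\hat\xi:\|\xi-\xi_0\|\le\rho\}$, and put $s=\rho\hat\xi_0$ and $h=1/(128\nu)$.*

**Step 1** (start of an epoch): *Let $\bar\ell$ and $\Sigma$ be the mean and covariance of the probability density on $Q^*$ proportional to $e^{-\langle\ell,s\rangle}$. Put $\langle a,b\rangle_\Sigma=\langle a,\Sigma b\rangle$ and $\Delta=0$. Test the vectors $\pm e_1,\dots,\pm e_\nu$, where $(e_j)$ is a $\Sigma$-orthonormal basis.*

**Step 2:** *Perform $\nu$ periods. In each period, first test $\Delta/\|\Delta\|_\Sigma$ if $\Delta\ne0$. Then receive proposals $\xi$ with $\|\xi\|\le2$ which satisfy all posted inequalities. Each comes with a weight $\lambda>0$, and $\lambda\hat\xi$ is added to $\Delta$. The period ends when $\langle\bar\ell,\Delta\rangle$ has increased by exactly $h$. Weights which would overshoot are not admissible.*

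**Step 3:** *Replace $s$ by $s+\Delta$ and go to Step 1.*

*To* test *a vector $u$, apply a support step to*

$$
\varphi(\xi)=4\langle\bar\ell,\hat\xi\rangle-\langle u,\hat\xi\rangle_\Sigma .
$$

*If the resulting point $\xi$ has $\varphi(\xi)\ge0$, post the inequality $\varphi\ge0$. Otherwise add $\hat\xi$ to the generators of $Q$ and go directly to Step 3.*

*The total weight may not exceed $1$, and the algorithm stops when it equals $1$.*

By Lemma 3.2, every posted inequality holds on $K$. Next we present the two estimates on which the method rests.

**Lemma 3.3** *Throughout an epoch, $\langle\bar\ell,\Delta\rangle\ge0$ and $\|\Delta\|_\Sigma\le1/16$.*

*Proof.* Let $\Delta$ be the value at the start of a period, and let $\delta$ be the amount added so far in that period. The posted inequalities give

$$
|\langle e_j,\delta\rangle_\Sigma|\le4\langle\bar\ell,\delta\rangle\le4h,\qquad \langle\Delta,\delta\rangle_\Sigma\le4h\|\Delta\|_\Sigma .
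$$

Hence $\langle\bar\ell,\delta\rangle\ge0$ and

$$
\|\Delta+\delta\|_\Sigma^2\le(\|\Delta\|_\Sigma+4h)^2+16\nu h^2 .
$$

By induction, the norm is at most $4h(k+\sqrt{\nu k})$ during period $k$. For $k\le\nu$ this is at most $8h\nu=1/16$. ■

**Lemma 3.4** *At all times $s+\Delta\in\operatorname{int}Q$. Every epoch which reaches Step 3 decreases $F_Q(s)$ by at least $1/256$.*

*Proof.* Initially $s\in\operatorname{int}Q$. Suppose this holds at the start of an epoch, and let $\ell$ have the distribution of Step 1. By (3.1),

$$
e^{F_Q(s+z)-F_Q(s)}=\mathbb Ee^{-\langle\ell,z\rangle}\le\exp\big(-\langle\bar\ell,z\rangle+\|z\|_\Sigma^2\big)\qquad(\|z\|_\Sigma\le\tfrac18). \tag{3.2}
$$

With Lemma 3.3, this shows that $F_Q(s+\Delta)$ is finite, which proves the first claim. If all periods are completed, then $\langle\bar\ell,\Delta\rangle=1/128$, and the change is at most $-1/128+1/256$.

Otherwise a test has produced $\xi$ with $\langle\bar\ell,\hat\xi\rangle<\|\hat\xi\|_\Sigma/4$. By (3.1), the event $E=\{\langle\ell,\hat\xi\rangle\ge0\}$ has probability less than $0.89$. The new dual cone is $Q^*\cap E$. By the Cauchy–Schwarz inequality and (3.2) with $z=2\Delta$, the change is

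$$
\ln\mathbb E\big[e^{-\langle\ell,\Delta\rangle}1_E\big]\le\tfrac12\ln0.89+\tfrac1{128}<-\tfrac1{256}. \qquad■
$$

We can now state the main result of this section.

**Theorem 3.5** *For any admissible proposals $\xi_t$ and weights $\lambda_t$, $t\ge1$, Algorithm 3.1 performs $O(d^2\ln(1/\varepsilon))$ support steps and periods. When it stops, $(\bar y,\bar r)=\sum_t\lambda_t\xi_t$ satisfies*

$$
\operatorname{dist}\big(\bar y,\operatorname{conv}\operatorname{Fix}_\varepsilon(S)\big)\le\varepsilon,\qquad g(\bar y)\le\bar r+\varepsilon .
$$

*Proof.* Let $Q_a$ be the cone generated by $\{\hat\xi:\|\xi-\xi_0\|\le a\}$. After a shear moving $\xi_0$ to $0$, its dual is $\{(u,b):b\ge a\|u\|\}$. Integration gives

$$
F_{Q_a}(t\hat\xi_0)=c_\nu-(\nu-1)\ln a-\nu\ln t ,
$$

where $c_\nu$ depends only on $\nu$. At the start of each epoch we have $Q\subset Q_4$. Also $3\hat\xi_0-s\in Q_4$, since $2\hat\xi_0-\hat\xi_t\in Q_4$ and the total weight is at most $1$. Therefore

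$$
F_Q(s)\ge F_{Q_4}(s)\ge F_{Q_4}(3\hat\xi_0)\ge F_{Q_\rho}(\rho\hat\xi_0)-2\nu\ln(4/\rho).
$$

By Lemma 3.4, there are at most $1+512\nu\ln(4/\rho)$ epochs. Each has at most $3\nu$ tests and $\nu$ periods.

Write $\bar\xi=(\bar y,\bar r)$. At the end, $s+\Delta=(\rho\xi_0+\bar\xi,\,1+\rho)$ lies in $Q$. Hence $(\rho\xi_0+\bar\xi)/(1+\rho)$ is within $\rho$ of a convex combination $(y',r')$ of acceptable points. It is also within $4\rho$ of $\bar\xi$. Thus $\|\bar\xi-(y',r')\|\le5\rho$, which gives the first inequality. Finally,

$$
g(\bar y)\le g(y')+5\rho\le r'+7\rho\le\bar r+12\rho . \qquad■
$$

## 4 Implication for centralized multi-agent networked system

The mediator now solves the usual cutting-plane master problem [12] and averages its solutions.

**Algorithm 4.1** *Choose tolerances $\varepsilon_i$ and start one copy of Algorithm 3.1 for each agent.*

**Step 1:** *When all copies are ready for a proposal, the mediator minimizes $\Theta(r)$ over those $x\in X$ and $r\in[-1,1]^m$ for which each $(A_ix,r_i)$ satisfies the inequalities posted for agent $i$. Let $(x_t,r_t)$ be any minimizer.*

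**Step 2:** *The mediator takes the largest weight $\lambda_t$ admissible for all copies and proposes $(A_ix_t,r_{t,i})$ to copy $i$ with this weight. If the total weight is $1$, it returns $\bar x=\sum_t\lambda_tx_t$. Otherwise it goes to Step 1.*

**Theorem 4.1** *Suppose that Assumption 2.1 holds. Then Algorithm 4.1 stops, its output $\bar x$ is $\varepsilon_i$-feasible for every agent $i$, and*

$$
\Theta\big(g_1(A_1\bar x)-\varepsilon_1,\dots,g_m(A_m\bar x)-\varepsilon_m\big)\le\Theta^* .
$$

*Agent $i$ takes part in $O(d_i^2\ln(1/\varepsilon_i))$ support steps and receives*

$$
O\big(d_i^3\ln^2(1/\varepsilon_i)\big)
$$

*queries. If $g_i=0$ and $S_i$ is the metric projection onto a subset of the unit ball, it receives $O(d_i^2\ln(1/\varepsilon_i))$ queries.*

*Proof.* Let $x^*$ solve (2.1). The point $(A_ix^*,g_i(A_ix^*))$ belongs to the set $K$ of agent $i$, so it satisfies all posted inequalities. Hence the master problem is solvable and $\Theta(r_t)\le\Theta^*$.

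Every round except the last completes a period of some copy. By Theorem 3.5, there are finitely many rounds. The same theorem gives the feasibility claim and $g_i(A_i\bar x)-\varepsilon_i\le\bar r_i$, where $\bar r=\sum_t\lambda_tr_t$. By convexity $\Theta(\bar r)\le\Theta^*$, and monotonicity gives the cost estimate. The counts follow from Theorem 3.5 and Lemma 3.2. ■

We obtain a convergence result for the original problem which needs neither the summability condition nor the separate optimality hypothesis of [15].

**Corollary 4.2** *Suppose that Assumption 2.1 holds, that $X$ lies in the unit ball, and that $T$ and all $S_i$ are cutters satisfying the demiclosed principle. Let $\Psi$ be the set of points of $\operatorname{Fix}(T)$ solving (1.1), and assume $\Psi\cap X\ne\emptyset$. Include $T$ as an agent with the identity operator and zero cost, let $\Theta$ be the sum, and let $x^\varepsilon$ be the output when all tolerances equal $\varepsilon$. Then $\operatorname{dist}(x^\varepsilon,\Psi)\to0$ as $\varepsilon\to0$.*

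*Proof.* For each of the cutters $S$, compactness and demiclosedness show that the supremum of $\operatorname{dist}(\cdot,\operatorname{Fix}(S))$ over $\operatorname{Fix}_\varepsilon(S)$ tends to $0$. By convexity, the same holds over its convex hull. So every cluster point of $x^\varepsilon$ satisfies all constraints. By Theorem 4.1 its cost is at most that of a point of $\Psi\cap X$, and hence it lies in $\Psi$. The claim follows because $X$ is compact. ■

For networks of moderate size a different bound is better. We include it to show that the lower bound of Section 5 is nearly sharp. It combines the inner and outer approximations of [7, 9] with reweighting in the spirit of Clarkson [6].

**Proposition 4.3** *For a feasibility problem satisfying Assumption 2.1, a deterministic mediator can find a point which is $\varepsilon$-feasible for all agents with $O(d_i\ln(m/\varepsilon))$ queries to agent $i$.*

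*Proof.* We maintain finite sets $Y_i\subset\operatorname{Fix}_\varepsilon(S_i)$, started with one point by Lemma 3.2. We stop when some $x\in X$ has $\sum_i\operatorname{dist}(A_ix,\operatorname{conv}Y_i)\le\varepsilon$.

Let $\Xi$ be the compact convex set of families $\xi_i=(A_ix,u_i,b_i)$ with

$$
x\in X,\quad\|u_i\|\le1,\quad|b_i|\le3,\quad\sum_ib_i\le\min_{x'\in X}\sum_i\langle u_i,A_ix'\rangle .
$$

We also maintain convex bodies $P_i\subset\mathcal H_i\times\mathcal H_i\times\mathbb R$, initially balls of radius $4$. Every point of $\Xi$ has an index $j$ with $b_j\le\langle u_j,y\rangle$, where $y=A_jx$. Given such a point, query agent $j$ at $y$.

- If $\|y-S_jy\|>\varepsilon$, intersect $P_j$ with $\{(y',u,b):\langle y-S_jy,y'-y\rangle\le0\}$.
- Otherwise, add $y$ to $Y_j$ and intersect $P_j$ with $\{(y',u,b):b\ge\langle u,y\rangle\}$.

Neither halfspace contains $\xi_j$ in its interior.

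As long as we have not stopped, the minimax theorem gives vectors $u_i^*$ with $\|u_i^*\|\le1$ and

$$
\min_{x\in X}\sum_i\langle u_i^*,A_ix\rangle>\varepsilon+\sum_i\max_{y\in Y_i}\langle u_i^*,y\rangle .
$$

Take $x^*\in X_0$ and $b_i^*=\max_{y\in Y_i}\langle u_i^*,y\rangle+\varepsilon/m$. The family $\xi_i^*=(A_ix^*,u_i^*,b_i^*)$ lies in $\Xi$, and $P_i$ contains the ball of radius $\varepsilon/(2m)$ about $\xi_i^*$.

It remains to choose the point of $\Xi$. Let $\nu_i=2d_i+2$, let $Z_i$ be the cone generated by $P_i\times\{1\}$, and put

$$
V_i(\sigma)=c_i\Big(\int_{Z_i}e^{-\langle\sigma,z\rangle}dz\Big)^{1/\nu_i},
$$

where $c_i$ is fixed so that initially $V_i((0,1))=1$. The integral is finite exactly on $\operatorname{int}Z_i^*$, where it equals $(\nu_i-1)!\int_{P_i}\langle\sigma,\hat\xi\rangle^{-\nu_i}d\xi$. There, Jensen's inequality on the ball about $\xi_i^*$ gives

$$
V_i(\sigma)\langle\sigma,\hat\xi_i^*\rangle\ge\varepsilon/(8m). \tag{4.1}
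$$

Let $w_i=(3/2)^{N_i/\nu_i}$, where $N_i$ is the number of cuts of $P_i$ so far, and minimize

$$
\Phi(\sigma_1,\dots,\sigma_m)=\sum_iw_iV_i(\sigma_i)+\max_{\xi\in\Xi}\sum_i\langle\sigma_i,\hat\xi_i\rangle .
$$

This function is lower semicontinuous, and it is coercive because $\hat\xi_i^*\in\operatorname{int}Z_i$. At a minimizer there is $\xi\in\Xi$ with $\hat\xi_i=-w_i\nabla V_i(\sigma_i)$ for all $i$. We use this point.

The vector $\hat\xi_j$ is a positive multiple of the mean of the density proportional to $e^{-\langle\sigma_j,z\rangle}$ on $Z_j$. Since $1-1/e<2/3$, Grünbaum's inequality shows that the cut and the update of $w_j$ together do not increase $w_jV_j(\sigma_j)$. Hence $\min\Phi$ never exceeds its initial bound $2m$. By (4.1), $\min\Phi\ge2\sqrt{w_i\varepsilon/(8m)}$ for each $i$. Thus $w_i\le8m^3/\varepsilon$ before every query, which proves the claim. ■

## 5 Lower bound for centralized multi-agent networked system

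We now show that membership of a large network can force much more work on an agent.

**Theorem 5.1** *Let $n$ be an integer with $1\le n\le d/8$, and let $m\ge(3n)^{20n}$ and $\varepsilon\le d^{-14}$. Then*

$$
\mathcal N(d,m,\varepsilon)>\frac{nd}{400}.
$$

*This holds even if all cutters are subgradient projectors of polyhedral functions.*

The network has $n$ nested pools of agents. Each agent holds many votes, and reading one requires finding a key of about $d$ bits. The relevant votes of a pool encode both the next pool and the addresses of its relevant votes. A typical member of the last pool must therefore pay a constant fraction of a key at each level.

Hiding an address behind a hard computation is reminiscent of cheat sheets [1]. The particular difficulty here is that the mediator may take convex combinations of wrong guesses. We prevent this from helping by making the pools of different guesses nearly disjoint.

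**Pools.** Put $D=d-4n\ge d/2$ and $q=4n^3$. Let $p$ be the least power of $2$ with $p\ge240nq^3$, so that $p\le(3n)^{10}$. Label the field $\mathbb F$ of order $p$ by $1,\dots,p$, and let $\mathcal G$ be the set of its $p(p-1)$ affine permutations. For $a\ne a'$ and uniform $\pi\in\mathcal G$, the pair $(\pi(a),\pi(a'))$ is uniform among pairs of distinct elements.

The agents are the tuples $i=(\pi_1,\dots,\pi_n)\in\mathcal G^n$. There are at most $m$ of them, and any further agents have no constraint. For a *path* $c\in\mathbb F^n$, define the pools

$$
I_k(c)=\{i:\pi_l(c_l)\le q\text{ for all }l<k\},\qquad k=1,\dots,n+1 .
$$

Each pool is a fraction $q/p$ of the preceding one. An agent $i\in I_k(c)$ has an *address* $z_k(i,c)\in\{1,\dots,q\}$, defined by $z_1=1$ and $z_k=\pi_{k-1}(c_{k-1})$ for $k\ge2$.

We use the standard construction of secret sharing from random linear codes [5].

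**Lemma 5.2** *For each pool $I=I_k(c)$ with $k\le n$, there are sets $\mathcal C_I(a)\subset\{\pm1\}^I$, $a\in\mathbb F$, such that:*

*(i) words from different sets differ in at least $|I|/20$ places;*

*(ii) any $|I|/20$ or fewer coordinates of a uniform word of $\mathcal C_I(a)$ are independent uniform signs.*

*Proof.* The number $|I|$ is even and at least $p(p-1)$. Choose uniformly random binary linear codes $\mathcal C_0\subset\mathcal C$ of length $|I|$ and dimensions $|I|/2$ and $|I|/2+\log_2p$. There are at most $2^{0.3|I|}$ words of weight at most $|I|/20$. The probability that a nonzero one lies in $\mathcal C$ or $\mathcal C_0^\perp$ is at most $(p+1)2^{-|I|/5}<1$. Fix codes for which this does not happen, and take the $p$ cosets of $\mathcal C_0$ in $\mathcal C$. ■

**The mediator's set.** A point of $\mathbb R^d$ consists of $n$ blocks $(t_k,a_k,a_k',\beta_k)$ and a vector $w\in\mathbb R^D$. A *scenario* is a path $c$ together with words $b^k\in\mathcal C_{I_k(c)}(c_k)$, $k=1,\dots,n$. It gives an agent $i\in I_k(c)\setminus I_{k+1}(c)$ the $k$-th block

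$$
(1,z,z^2,b_i^k),\qquad z=z_k(i,c),
$$

and makes its other blocks zero. All blocks of the agents in $I_{n+1}(c)$ are zero.

Let $X$ consist of the families $x=(x_i)$ whose blocks form a convex combination of scenarios and whose $w$-parts are arbitrary points of $[-1,1]^D$. Put $A_ix=x_i/R$ with $R=2q^2\sqrt d$. Then Assumption 2.1(I) holds.

**The agents.** For $k\le n$ and $z\le q$, agent $i$ holds a *key* $\omega_{i,k,z}\in\{\pm1\}^D$ and a *vote* $v_{i,k,z}\in\{\pm1\}$. We call $k$ their *level*.

Choose a uniform path $c^*$, and write $I_k=I_k(c^*)$. Given $c^*$, choose independent uniform words $b^{*k}\in\mathcal C_{I_k}(c_k^*)$. For $i\in I_k$ and $z=z_k(i,c^*)$, set $v_{i,k,z}=b_i^{*k}$, and call this vote and its key *planted*. All other votes, and all bits of all keys, are independent uniform signs. Denote this distribution by $\mathbb P$.

For $\zeta\in\{1,\dots,q\}^n$, put

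$$
M_\zeta=\sum_k(\zeta_k^2t_k-2\zeta_ka_k+a_k').
$$

At a point whose only nonzero block is the $k$-th block $(1,z,z^2,b)$, we have $M_\zeta=(\zeta_k-z)^2$. Let $f_i$ be the maximum of the following linear forms, over all $k$, $j$, $\zeta$ and both signs:

$$
\begin{aligned}
&\text{(a)}\quad \pm\beta_k-t_k,\\
&\text{(b)}\quad \pm\Big(w_j-\sum_lt_l\,\omega_{i,l,\zeta_l}(j)\Big)-2M_\zeta,\\
&\text{(c)}\quad \tfrac13\big(t_k-v_{i,k,\zeta_k}\beta_k-4M_\zeta\big).
\end{aligned}
$$

Fix an order of the indices of the forms, with (c) last. Let $S_i$ be the subgradient projector of $f_i$ which uses the first maximal form.

The problem is feasible. Indeed, take the scenario $(c^*,b^*)$. Give an agent of $I_k\setminus I_{k+1}$ its planted key of level $k$ as its $w$-part, and give the agents of $I_{n+1}$ the part $w=0$. All forms are then nonpositive, because $(\zeta_k-z)^2\ge1$ whenever $\zeta_k\ne z$.

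**Lemma 5.3** *Suppose that $x\in X$ is $\varepsilon$-feasible for all agents. In any representation of its blocks as a convex combination of scenarios, those with path $c^*$ have total weight greater than $1/2$.*

*Proof.* All forms have norm at most $\Lambda=5q^2\sqrt d$. By (2.2), homogeneity, $\varepsilon\le d^{-14}$ and $n\le d/8$,

$$
f_i(x_i)\le2\Lambda R\varepsilon=20q^4d\,\varepsilon<\frac1{120n}. \tag{5.1}
$$

If the claim fails, there is an index $l$ such that the paths which first differ from $c^*$ at $l$ have weight at least $1/(2n)$. For $i\in I_l$, take $\zeta_k=z_k(i,c^*)$ for $k\le l$ and $\zeta_k=1$ for $k>l$. Put

$$
\psi_i=t_l-b_i^{*l}\beta_l-4M_\zeta ,
$$

so that $\psi_i\le3f_i$. In every scenario, $\psi_i\ge-4q^2$. Consider a scenario whose path $c$ first differs from $c^*$ at $e$, with $e=n+1$ if $c=c^*$.

- If $e<l$, the fraction of $I_l$ lying in $I_{e+1}(c)$ is $(q-1)/(p-1)\le q/p$. Every other agent of $I_l$ occupies block $e$ with address $\zeta_e$, so $\psi_i=0$.
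- If $e\ge l$, the fraction of $I_l$ lying in $I_{l+1}(c)$ is $q/p$. Every other agent of $I_l$ occupies block $l$ with address $\zeta_l$, so $\psi_i=1-b_i^{*l}b_i^l\ge0$.

Hence the average of $\psi_i$ over $I_l$ is always at least $-4q^3/p$. If $e=l$, Lemma 5.2(i) shows that it is at least $2(1/20-q/p)-4q^3/p\ge1/10-6q^3/p$. By linearity, the average of $\psi_i(x_i)$ is at least

$$
\frac1{20n}-\frac{6q^3}p\ge\frac1{40n}.
$$

This contradicts (5.1). ■

We say that a query $y$ to agent $i$ *touches* the vote $v_{i,k,z}$ if some form (c) involving this vote, for one of the two possible values of the vote, exceeds all forms (a) and (b) at $y$. Touching depends only on $y$ and the keys. The answer depends only on $y$, the keys and the touched votes.

The next lemma is a deferred-decision argument in the spirit of [4].

**Lemma 5.4** *Fix a deterministic mediator and a level $k$, and regard all data except the keys of level $k$ as known. One can expose bits of these keys at each query, by a rule depending only on the queries and the keys, so that:*

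*(i) the known data and the exposed bits determine the answer and the touched votes;*

*(ii) given the past, a query exposes at most two new bits in expectation, all belonging to the queried agent;*

*(iii) if a vote of level $k$ has been touched, all $D$ bits of its key have been exposed.*

*Proof.* Each form (b) involves one key bit of level $k$. Define its *optimistic value* at the query to be its actual value if this bit is exposed, and the larger of its two possible values otherwise. Take the first form (b) with the largest optimistic value and expose its bit. Stop if its actual value equals that optimistic value, and repeat otherwise.

When we stop, we have found the first maximal form of type (b). This proves (i). Consequently the unexposed bits remain independent and uniform. Each new bit stops the procedure with probability at least $1/2$, which proves (ii).

Suppose that bit $j$ of $\omega_{i,k,z}$ is still unexposed when we stop, and let $\zeta_k=z$. One of the two forms (b) with indices $j,\zeta$ has optimistic value at least $t_k-2M_\zeta$. So the maximum of the forms (b) is at least this number. For $v=\pm1$,

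$$
\tfrac13(t_k-v\beta_k-4M_\zeta)\le\tfrac13(|\beta_k|-t_k)+\tfrac23(t_k-2M_\zeta).
$$

The right side is at most the maximum of the forms (a) and (b). Hence the query does not touch $v_{i,k,z}$, and (iii) follows. ■

*Proof of Theorem 5.1.* Suppose that $N\le nD/200$ queries per agent suffice. By fixing the random choices, we obtain a deterministic mediator which succeeds with $\mathbb P$-probability at least $1/2$. We may assume that it respects the budget and stops on all inputs. By Lemma 5.3, its output determines a guess which equals $c^*$ with probability at least $1/2$.

Number the queries consecutively. Let $\tau_k$ be the first query at which the number of touched planted votes of level $k$ exceeds $|I_k|/20$, with $\tau_k=\infty$ if there is none. Put $\theta_k=\min_{l\ge k}\tau_l$ and $\theta_0=0$. Then $\theta_0\le\theta_1\le\dots\le\theta_n$.

*Comparison distributions.* Let $\mathbb P_k$ be defined like $\mathbb P$, except that all votes of levels $k,\dots,n$ are independent uniform signs. The planted positions are still defined by $c^*$. The *$k$-th record* consists of $c^*$, all keys, the queries up to and including number $\theta_k$, and the output if $\theta_k=\infty$.

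Given $c^*$ and the keys, this record is computed by reading at most $|I_l|/20$ planted votes of each level $l\ge k$, since query $\theta_k$ need not be answered. By Lemma 5.2(ii), the $k$-th record has the same law under $\mathbb P$ and $\mathbb P_k$.

Under $\mathbb P_k$, the variables $c_k^*,\dots,c_n^*$ are independent of the keys, the votes and $c_1^*,\dots,c_{k-1}^*$, and hence of the whole run. In particular, the guess is correct with $\mathbb P_k$-probability at most $1/p$. Therefore

$$
\mathbb P(\theta_k<\infty)\ge\tfrac12-\tfrac1p . \tag{5.2}
$$

Let $l>k$ and apply Lemma 5.4 at level $l$; its proof is equally valid under $\mathbb P_k$. Given $c^*$, each agent has at most $2N$ exposed bits in expectation. A given key of level $l$ of an agent in $I_{l-1}$ is planted with probability $1/p$, independently of the run. Hence

$$
\mathbb E_k[\text{number of exposed bits in planted keys of level }l]\le\frac{2N}p|I_{l-1}|=\frac{2N}q|I_l| . \tag{5.3}
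$$

If $\tau_l<\infty$, this number exceeds $D|I_l|/20$ by Lemma 5.4(iii). Markov's inequality and a sum over $l>k$ give

$$
\mathbb P(\theta_k<\tau_k)=\mathbb P_k(\theta_k<\tau_k)\le\eta:=\frac{40nN}{qD}\le\frac1{20n}. \tag{5.4}
$$

By (5.2) and (5.4), $\mathbb P(\theta_k=\tau_k<\infty)\ge2/5$.

*Each level costs new queries.* Count the queries received by each agent up to and including time $\theta_k$. Let $L_k$ and $L_k'$ be the averages of these counts over $I_k$ and $I_{k+1}$, respectively, and let $L_0'=0$.

By time $\theta_k$, the expected number of exposed bits in planted keys of level $k$ is at least $\frac25\cdot\frac{D}{20}|I_k|$. By time $\theta_{k-1}$ it is at most $2N|I_k|/q$. The latter is trivial for $k=1$, and otherwise follows from (5.3) and the law of the $(k-1)$-th record.

In the process of Lemma 5.4 at level $k$, it is known before query $t$ is answered whether $\theta_{k-1}<t\le\theta_k$ and whether the query goes to $I_k$. Thus Lemma 5.4(ii) yields

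$$
\mathbb EL_k-\mathbb EL_{k-1}'\ge\frac D{100}-\frac Nq . \tag{5.5}
$$

*The next pool inherits these queries.* Under $\mathbb P_k$, the pool $I_k$ and the counts up to time $\tau_k$ are jointly independent of $c_k^*$. Each member of $I_k$ enters $I_{k+1}$ with the same probability $q/p$. So the averages of these counts over $I_k$ and $I_{k+1}$ have equal expectations. Replacing $\tau_k$ by $\theta_k$ can only lower a count. It lowers it by at most $N$, and only on the event in (5.4). Since $L_k$ and $L_k'$ are functions of the $k$-th record,

$$
\mathbb EL_k'\ge\mathbb EL_k-\eta N . \tag{5.6}
$$

Finally, $N/q\le D/800$ and $\eta N\le D/4000$. Adding (5.5) and (5.6) over the levels gives

$$
\mathbb EL_n\ge n\Big(\frac D{100}-\frac D{800}-\frac D{4000}\Big)>\frac{nD}{200}\ge N .
$$

This is impossible, because no agent receives more than $N$ queries. Since $D\ge d/2$, the theorem follows. ■

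**Corollary 5.5** *There are absolute constants $c,C>0$ such that, for $d\ge8$, $m\ge3^{20}$ and $\varepsilon\le d^{-14}$,*

$$
c\,d\min\Big\{d,\frac{\ln m}{\ln\ln m}\Big\}\le\mathcal N(d,m,\varepsilon)\le C\min\Big\{d\ln\frac m\varepsilon,\ d^3\ln^2\frac1\varepsilon\Big\}.
$$

*If also $\varepsilon=d^{-14}$ and $d\le m\le d^d$, the two sides differ by a factor $O(\ln\ln m)$.*

*Proof.* Apply Theorem 5.1 with the largest admissible $n$, together with Theorem 4.1 and Proposition 4.3. In the last range, $\ln(m/\varepsilon)\le15\ln m$ and $\ln m/\ln\ln m\le d$. ■

## 6 Conclusion

This paper studied the effort of an individual agent in the centralized network model of Nimana and Petrot [15]. Under Assumption 2.1, this effort is bounded by a polynomial in the agent's dimension and $\ln(1/\varepsilon)$, uniformly over all networks. For general cutters at accuracy $d^{-14}$, however, it can exceed the effort of an isolated agent by a factor of order $d/\ln d$.

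The results differ from those of [15] in two ways: (1) they are quantitative and allow the agents' costs to conflict, and (2) the mediator is more demanding, since it needs a known bounded region, receives cost values and solves auxiliary problems. We have counted queries rather than arithmetic operations, and the number of rounds may grow with $m$.

Two questions remain open. For general cutters, an unrestricted number of agents and accuracy $d^{-14}$, the exponent of $d$ is only shown to lie between $2$ and $3$. For metric projections, we do not know whether the quadratic upper bound can be improved.
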